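# E-statistics, translation invariance and nuclear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a test between two group models, the likelihood ratio of a maximally invariant statistic is known to be growth-rate optimal in the worst case (GROW) if the group is amenable and locally compact and the models satisfy some regularity conditions. We study what remains of this result for commutative groups that need not be locally compact. The observations are i.i.d., one of their components is translated by an unknown element of a commutative Polish group, and the untranslated distributions have finite Kullback-Leibler divergence $c$. We prove that the worst-case growth $\Delta_n$ lost by invariance at sample size $n$ satisfies $\sum_n\Delta_n/n\le c$. For the additive group of a separable Fréchet space, we find all sequences of losses that occur. If the space is nuclear, nothing is ever lost. Otherwise, and so in every infinite-dimensional separable Banach space, every nonnegative sequence allowed by the inequality occurs. In particular, at any prescribed sample size, the maximal invariant can be uninformative while another e-statistic grows as fast as if the translation were known. For these models, the conclusion of the Hunt-Stein theorem obeys the same dichotomy.

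## 1. Introduction

We study how much evidence can be lost when a nuisance parameter is removed by invariance. Let a group $G$ act on an observation space, let $\mathbf P$ and $\mathbf Q$ be two distributions on that space, and let $\mathbf P_g$ and $\mathbf Q_g$ be their images under $g\in G$. Given i.i.d. observations $X^n=(X_1,\dots,X_n)$, we wish to test

$$
\mathcal H_0: X_i\sim\mathbf P_g \text{ for some } g\in G\quad\text{vs.}\quad \mathcal H_1: X_i\sim \mathbf Q_g\text{ for some } g\in G. \tag{1}
$$

A maximally invariant statistic $M_n$ has a single distribution under each hypothesis. Its likelihood ratio $T^{M_n}$ is therefore an e-statistic: it is nonnegative and has mean at most one throughout the null.

Pérez-Ortiz, Lardy, de Heide and Grünwald (2024, PLHG from now on) proved that $T^{M_n}$ is GROW. That is, no e-statistic has a larger worst-case expected logarithm under the alternative. They assume that $G$ is amenable, Polish and locally compact, that its action is free, continuous and proper, that the models are dominated by a relatively invariant measure, and that a moment condition holds. Their discussion asks whether amenability can be weakened. Here we keep amenability, in the strong form of commutativity, and ask whether local compactness can be removed. This is the assumption that excludes an unknown curve as a nuisance parameter.

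It cannot simply be removed. Suppose that we receive two records of an unknown continuous curve. One is exact, and a Brownian motion has been added to the other. The maximal invariant is their difference, which is a Brownian motion whichever record is the noisy one. Yet a single Borel rule identifies the noisy record with probability one, for every continuous curve (Example 1). For which groups does this happen, at which sample sizes, and how much can be lost?

We consider models in which a commutative Polish group translates one component of each observation and $\mathrm{KL}(\mathbf Q,\mathbf P)<\infty$. Let $I_n$ be the growth of $T^{M_n}$, let $W_n$ be the optimal worst-case growth, and put $\Delta_n=W_n-I_n$. Our first result is that the two growth rates per observation interlace:

$$
I_1\le W_1\le \frac{I_2}{2}\le\frac{W_2}{2}\le\frac{I_3}{3}\le\dots\le \mathrm{KL}(\mathbf Q,\mathbf P).
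$$

Consequently,

$$
\sum_{n\ge1}\frac{\Delta_n}{n}\le \mathrm{KL}(\mathbf Q,\mathbf P). \tag{2}
$$

Our main contribution is a matching lower bound. If $G$ is a separable Fréchet space that is not nuclear, then (2) is the only constraint on the nonnegative sequence $(\Delta_n)$. This covers $L^2[0,1]$, $C[0,1]$ and all other infinite-dimensional separable Banach spaces. If $G$ is a nuclear Fréchet space, such as $C^\infty[0,1]$, then $\Delta_n=0$ for all $n$. Among separable Fréchet spaces, the theorem of PLHG thus extends to exactly the nuclear ones.

Section 2 sets up the problem and reviews related work. Section 3 states the main results, and Section 4 describes the construction behind the lower bound. Section 5 discusses the assumptions. The proofs are in Section 6, except that of one geometric lemma, which is in Appendix A.

## 2. Preparation for the Main Results

### 2.1. Notation

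All vector spaces are real, and all measures and statistics are Borel. We write $\mathbf P^n$ for a product measure and $\mathbf P^{M_n}$ for the law of $M_n$ under it. The $L^1$ distance between measures is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Let $\mathbf\Pi$ be a prior on $G$ and $\mathbf A$ a law of $X^n$. Then $\mathbf{\Pi A}$ denotes the law of $X^n\sim\mathbf A$ after translation by an independent $g\sim\mathbf\Pi$. The translate of $\mathbf\Pi$ by $h\in G$ is $\mathbf\Pi+h$.

### 2.2. Translation invariance

Let $G$ be a commutative Polish group, written additively, and let $\mathcal D$ be a Polish space. An observation is a pair $X=(H,D)$ in $\mathcal X=G\times\mathcal D$, and $g\in G$ sends $(h,d)$ to $(h+g,d)$. This action is free, continuous and proper, already on one observation. A *model on $G$* consists of a space $\mathcal D$ and two distributions $\mathbf P,\mathbf Q$ on $\mathcal X$. A maximal invariant is

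$$
M_n=(D_1,\dots,D_n,\;H_2-H_1,\dots,H_n-H_1).
$$

**Assumption 1.** $\mathrm{KL}(\mathbf Q,\mathbf P)<\infty$.

This is weaker than the moment condition of PLHG. They ask that $\ln(\mathrm d\mathbf Q^n/\mathrm d\mathbf P^n)$ and $\ln T^{M_n}$ have an absolute moment of some order greater than one under $\mathbf Q^n$.

**Example 1** (two records). Let $G$ be a separable Hilbert space with orthonormal basis $(e_l)$. Consider the noise $\sum_l\sigma_l\gamma_le_l$, where the $\gamma_l$ are independent standard normal variables, $\sigma_l>0$ and $\sum_l\sigma_l^2<\infty$. Of two records of a signal $g$, one is exact and the other contains this noise. Put $S=1$ if the first record is the noisy one, and $S=-1$ otherwise.

Let $H$ be the first record, and let $D$ be the second minus the first. Then $D$ has the law of the noise, it is independent of $S$, and

$$
H=g-\mathbf 1\{S=1\}\,D .
$$

Let $S=1$ have probability $1/3$ under the null and $2/3$ under the alternative. Then $\mathrm{KL}(\mathbf Q,\mathbf P)=\frac13\ln2$. Since $M_1=D$, we have $T^{M_1}=1$.

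### 2.3. E-statistics and the loss from invariance

An e-statistic is a statistic $T=t(X^n)\ge0$ with $\mathbf E^{\mathbf P}_g[T]\le1$ for all $g\in G$. Define

$$
I_n=\mathrm{KL}(\mathbf Q^{M_n},\mathbf P^{M_n}),\qquad
W_n=\sup_{T\text{ e-stat.}}\ \inf_{g\in G}\mathbf E^{\mathbf Q}_g[\ln T],\qquad
K_n=\inf_{\mathbf\Pi_0,\mathbf\Pi_1}\mathrm{KL}(\mathbf\Pi_1\mathbf Q^n,\mathbf\Pi_0\mathbf P^n).
$$

An undefined expectation counts as $-\infty$. An e-statistic that attains $W_n$ is GROW (Grünwald, de Heide and Koolen, 2024). The growth of $T^{M_n}$ is $I_n$ for every $g$, so $T^{M_n}$ is GROW exactly when the *loss* $\Delta_n=W_n-I_n$ vanishes.

Under Assumption 1 we have the standard inequalities

$$
I_n\le W_n\le K_n. \tag{3}
$$

For the second, let $T$ be an e-statistic and $\eta>0$. The Donsker-Varadhan inequality bounds the mean of $\ln(T+\eta)$ under $\mathbf\Pi_1\mathbf Q^n$ by $\mathrm{KL}(\mathbf\Pi_1\mathbf Q^n,\mathbf\Pi_0\mathbf P^n)+\ln(1+\eta)$. That mean is at least $\inf_g\mathbf E_g^{\mathbf Q}[\ln T]$. In this notation, the main theorem of PLHG says that $K_n=I_n$ under their assumptions.

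### 2.4. Nuclear spaces

A Fréchet space is a complete metrizable locally convex space. For seminorms $p\le q$ on such a space $G$, the Kolmogorov diameters are

$$
\operatorname{diam}_N(q,p)=\inf_{\dim F\le N}\ \sup_{q(x)\le1}\ \inf_{y\in F}p(x-y),
$$

where $F$ ranges over linear subspaces. The space is *nuclear* if it satisfies the following two conditions, which are equivalent (Pietsch, 1972, Chapters 4 and 9).

- **(N1)** The topology is generated by Hilbertian seminorms $p_1\le p_2\le\cdots$ such that the canonical maps $G_{k+1}\to G_k$ between the associated Hilbert spaces are Hilbert-Schmidt.
- **(N2)** For each continuous seminorm $p$ and each $s>0$, there is a continuous seminorm $q\ge p$ with $\operatorname{diam}_N(q,p)=O(N^{-s})$.

Nuclear Fréchet spaces are separable. They include $\mathbb R^d$, $\mathbb R^{\mathbb N}$, $C^\infty[0,1]$ and the Schwartz space. A Banach space is nuclear only if it is finite-dimensional.

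### 2.5. Previous and related work

The closest work is PLHG, whose strategy of almost invariant priors we follow in Theorem 2. Bondar and Milnes (1981) survey the Hunt-Stein theorem, and Orbanz (2024) treats general convex objectives under locally compact amenable groups. Ram, Larsson, Ruf and Ramdas (2026) identify the GROW value of bounded e-statistics, for arbitrary hypotheses, with a minimal divergence between finitely additive measures. Their duality does not decide whether that value equals $I_n$.

Other limits of invariance are known. Stein's counterexample uses the nonamenable general linear group (Lehmann and Romano, 2005, Section 8.5), and Lindon (2026) discusses the corresponding failure of GROW optimality in multivariate linear models. For some very large groups, such as the finitary permutations of the line, an almost invariant test need not be equivalent to an invariant one (see Lehmann and Romano, 2005, Section 6.5, on this distinction). That action is far from free. Corenflos (2026) quantifies a different loss, caused by requiring validity at all stopping times of the data. To our knowledge, the interlacing inequality, the description of all loss sequences and the characterization of nuclearity by GROW optimality are new.

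Several ingredients are borrowed.

- Theorem 1 combines Han's (1978) inequality with the symmetrization argument familiar from the Hewitt-Savage and Choquet-Deny theorems.
- The mechanism of Example 1 is that of spread-spectrum communication (Pickholtz, Schilling and Milstein, 1982).
- Band-limited functions are a known source of distinct objects with equal low-order autocorrelations (Yellott and Iverson, 1992). We combine them with the idea of additive secret sharing.
- Volumes of finite-dimensional sections were used to study nuclearity by Banaszczyk (1991). Appendix A also uses a triangular argument of Mityagin and Henkin (1963) and the volume-ratio argument of Szarek (1978).

## 3. Main Results

### 3.1. An upper bound for commutative groups

A simple argument shows that invariance never costs more than one observation. Given an e-statistic for $n$ observations, apply it to $X_1,\dots,X_n$ translated by $-H_{n+1}$. The result is an invariant e-statistic for $n+1$ observations, so $W_n\le I_{n+1}$. This wastes the evidence in the last observation, and the next theorem recovers it.

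**Theorem 1.** *Let $G$ be a commutative Polish group. For every model on $G$ that satisfies Assumption 1 and every $n\ge1$,*

$$
I_n\le W_n\le K_n\le\frac{n}{n+1}\,I_{n+1}.
$$

*Consequently, $\sum_n\Delta_n/n\le\mathrm{KL}(\mathbf Q,\mathbf P)$.*

### 3.2. GROW in nuclear spaces

**Theorem 2.** *Let $G$ be a nuclear Fréchet space. For every model on $G$ that satisfies Assumption 1 and every $n\ge 1$, we have $K_n=W_n=I_n$. In particular, $T^{M_n}$ is GROW.*

The proof uses nuclearity only to find priors $\mathbf\Pi_k$ such that

$$
\|(\mathbf\Pi_k+H)-\mathbf\Pi_k\|\to0\quad\text{in $\mathbf P$-probability.} \tag{4}
$$

**Example 1** (continued). Write $D=\sum_l\sigma_l\gamma_le_l$. Suppose first that $\sum_l\sigma_l<\infty$. Let $\mathbf\Pi_k$ be the centered Gaussian law on $G$ with independent coordinates of variance $k^2\sigma_l$. Pinsker's inequality bounds the square of the distance in (4) by $k^{-2}\sum_l\sigma_l\gamma_l^2$. Hence $\Delta_n=0$ for all $n$.

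Suppose instead that $\tau_k=\sum_{l\le k}\sigma_l\to\infty$. The $\gamma_l$ are observed, and for each fixed $g$ the series $\sum_l\langle g,e_l\rangle\gamma_l$ and $\sum_l\sigma_l(\gamma_l^2-1)$ converge almost surely. Therefore, almost surely,

$$
\frac1{\tau_k}\sum_{l\le k}\langle H,e_l\rangle\gamma_l
=\frac1{\tau_k}\sum_{l\le k}\langle g,e_l\rangle\gamma_l-\frac{\mathbf 1\{S=1\}}{\tau_k}\sum_{l\le k}\sigma_l\gamma_l^2
\;\longrightarrow\;-\mathbf 1\{S=1\}.
$$

So $S$ can be read from one observation, and $2^S$ is an e-statistic with growth $\frac13\ln2$. This gives $\Delta_1=\mathrm{KL}(\mathbf Q,\mathbf P)$, and Theorem 1 forces $\Delta_n=0$ for $n\ge2$.

Brownian motion on $[0,1]$ has $\sigma_l=1/((l-\frac12)\pi)$, so it falls in the second case. The rule then works for every $g\in L^2[0,1]$, and in particular for every continuous curve.

### 3.3. The lower bound in nonnuclear spaces

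In Example 1 the whole allowance in (2) is spent at $n=1$. One might suspect that a loss requires such a minimal sample. In fact the allowance can be divided among the sample sizes in any way.

**Theorem 3.** *Let $G$ be a separable Fréchet space that is not nuclear. Let $\delta_1,\delta_2,\ldots\ge0$ satisfy $c:=\sum_n\delta_n/n<\infty$. There is a model on $G$, with $\mathcal D$ compact, that has the following properties.*

1. *$\mathbf P$ and $\mathbf Q$ are mutually absolutely continuous and $\mathrm{KL}(\mathbf Q,\mathbf P)=c$. The variable $\ln(\mathrm d\mathbf Q/\mathrm d\mathbf P)$ has all moments under $\mathbf Q$, and each $\ln T^{M_n}$ is bounded.*

2. *For every $n\ge 1$,*
$$
I_n=n\sum_{j<n}\frac{\delta_j}{j},\qquad W_n=K_n=n\sum_{j\le n}\frac{\delta_j}{j},\qquad\text{so that}\quad\Delta_n=\delta_n .
$$

3. *There are GROW e-statistics $T_1^*,T_2^*,\dots$ that form a nonnegative martingale under every element of the null, with respect to a common subfiltration of the data filtration.*

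By Part 1, the moment condition of PLHG holds. By Part 3 and Ville's inequality, rejecting as soon as $T_n^*\ge1/\alpha$ is an anytime-valid test of level $\alpha$, just as it is for $T^{M_n}$. The three theorems together give the following description.

**Corollary 4.** *Let $G$ be a separable Fréchet space and $0\le c<\infty$. Over all models on $G$ with $\mathrm{KL}(\mathbf Q,\mathbf P)\le c$, the set of loss sequences $(\Delta_n)$ is $\{0\}$ if $G$ is nuclear. Otherwise it is*

$$
\Big\{(\delta_n):\ \delta_n\ge0,\ \sum_n\delta_n/n\le c\Big\}.
$$

Three choices of $(\delta_n)$ show what can happen in a nonnuclear space.

- Fix $n$, take $\delta_n=nc$, and set the other terms to zero. Then $T^{M_n}=1$, while $W_n=nc$ is the best growth available to someone who knows $g$.
- Take $\delta_n=1/n$. Then $T^{M_n}$ is suboptimal at every sample size, in a single model.
- By (2), $\Delta_n=o(n)$ always. No better rate holds: given positive $\eta_n\to0$, take $\delta_n=n\eta_n$ along a subsequence on which $\eta_n$ is summable, and zero elsewhere.

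### 3.4. Worst-case power

The same boundary applies to the Hunt-Stein theorem. Tests may be randomized, and Assumption 1 is not imposed here.

**Corollary 5.** *Let $G$ be a separable Fréchet space and $n\ge1$.*

1. *If $G$ is nuclear, then in every model on $G$, each test based on $X^n$ is matched by a test based on $M_n$ with no larger size and no smaller worst-case power.*
2. *If $G$ is not nuclear, there is a model on $G$ in which $\mathbf P^{M_n}=\mathbf Q^{M_n}$, while some test based on $X^n$ has both error probabilities equal to zero for all $g\in G$.*

## 4. Hiding signs from the maximal invariant

Theorem 3 rests on a way to store a sequence of signs in each observation. The $j$th sign of an observation can be read from a sample of size $j$. The maximal invariant of that sample, however, cannot detect a simultaneous reversal of all its $j$th signs.

**Proposition 6.** *Let $G$ be a separable Fréchet space that is not nuclear. There are a compact metrizable $\mathcal D$, a Markov kernel $s\mapsto\kappa_s$ from $\{-1,1\}^{\mathbb N}$ to $\mathcal X$, and Borel maps $\chi_j:\mathcal X^j\to\{-1,1\}$ such that the following holds. Take any $g\in G$ and any sign sequences $s_i=(s_{ij})_{j\ge1}$. Let the $X_i$ be independent, with $X_i$ distributed as $\kappa_{s_i}$ translated by $g$. Then:*

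*(a) For every $j$, $\chi_j(X_1,\dots,X_j)=s_{1j}$ almost surely.*

*(b) For every $n$ and every $J\subseteq\{n,n+1,\dots\}$, the law of $M_n$ is unchanged when $s_{ij}$ is replaced by $-s_{ij}$ for all $i\le n$ and $j\in J$.*

We first build a finite-dimensional block that stores one sign imperfectly. We then place infinitely many blocks in $G$.

### 4.1. A block from projective geometry

Fix a *level* $j\ge1$ and a prime power $r$. Index the coordinates of $\mathbb R^N$ by the $N=1+r+\dots+r^j$ points of the $j$-dimensional projective space over $\mathbb F_r$. Each hyperplane has $m=1+r+\dots+r^{j-1}$ points, and any $j$ hyperplanes have a point in common. Note that $m/N\le1/r$ and $N\le2r^j$. Put $\omega=(mN)^{1/4}$.

Let $f$ be the probability density on $\mathbb R$ proportional to $(\sin(y/4)/y)^4$. It has mean zero and finite variance $\sigma_f^2$, and its characteristic function $\hat f$ vanishes outside $(-1,1)$.

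Define a law $\mu_0$ for a pair $(L,\varepsilon)$ as follows. The hyperplane $L$ is uniformly distributed. Given $L$, the vector $\varepsilon\in\mathbb R^N$ vanishes off $L$, and the variables $\omega\varepsilon_x/j$, $x\in L$, are i.i.d. with density $f$. For $s=\pm1$, put

$$
\mathrm d\mu_s=(1+s\,z(\varepsilon))\,\mathrm d\mu_0,\qquad z(\varepsilon)=\cos\Big(\omega\sum_x\varepsilon_x\Big).
$$

**Lemma 1.** *Each $\mu_s$ is a probability distribution with $\mu_s\le2\mu_0$. Let $(L_i,\varepsilon_i)\sim\mu_{s_i}$ be independent. Then:*

1. *$\mathbf E^{\mu_s}[z(\varepsilon)]=s/2$ and $\mathbf E^{\mu_0}|\varepsilon|\le j\sigma_fr^{-1/4}$.*
2. *For $n\le j$, the law of $(L_1,\dots,L_n,\varepsilon_2-\varepsilon_1,\dots,\varepsilon_n-\varepsilon_1)$ is unchanged when all the $s_i$ are reversed.*
3. *There is a Borel function $Z$ of $(L_i,u+\varepsilon_i)_{i\le j}$ such that, for all $u\in\mathbb R^N$ and all signs,*
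$$
\mathbf E|Z-z(\varepsilon_1)|\le2r^{-1/4}|u|.
$$

The sign is carried by the sum of all the coordinates of $\varepsilon_i$. At a point common to the hyperplanes, differences cannot separate the noise from the translation $u$, and this gives Part 2. But a fixed $u$ is nearly zero at a random point, so a statistic that is not invariant can ignore it there. This gives Part 3.

*Proof.* The Fourier transform of $\mu_s$ in $\varepsilon$, given $L$, is

$$
\Phi_s(t\mid L)=\sum_{l\in\{-1,0,1\}}(s/2)^{|l|}\prod_{x\in L}\hat f\big(j(t_x/\omega+l)\big).
$$

It equals $1$ at $t=0$, so $\mu_s$ is a probability distribution under which $L$ is uniform. It equals $s/2$ at $t=(\omega,\dots,\omega)$. Also, $\mathbf E^{\mu_0}|\varepsilon|\le j\sigma_f\sqrt m/\omega=j\sigma_f(m/N)^{1/4}$. This proves Part 1.

Given the hyperplanes, the law of the differences is determined by the products $\prod_{i\le n}\Phi_{s_i}(t_i\mid L_i)$ with $\sum_it_i=0$. Expand such a product into terms indexed by $(l_1,\dots,l_n)$, and choose $x\in L_1\cap\dots\cap L_n$. A term can be nonzero only if $|t_{i,x}/\omega+l_i|<1/j$ for every $i$. Summing over $i$ gives $|\sum_il_i|<n/j\le1$, so $\sum_il_i=0$. The number of nonzero $l_i$ is then even, and the coefficient $\prod_i(s_i/2)^{|l_i|}$ is unchanged by the reversal. This proves Part 2.

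For Part 3, write $Y_i=u+\varepsilon_i$. If $x\notin L_i$ for some $i\le j$, take the first such $i$ and set $\hat u_x=Y_{i,x}$, which equals $u_x$. Otherwise set $\hat u_x=0$. Let $Z=z(Y_1-\hat u)$. Then

$$
|Z-z(\varepsilon_1)|\le\omega\sum_{x\in L_1\cap\dots\cap L_j}|u_x|.
$$

Each $x$ lies in the intersection with probability $(m/N)^j\le r^{-j}\le2/N$. The expectation of the right side is therefore at most $\omega(2/N)\sqrt N|u|=2(m/N)^{1/4}|u|$. ∎

### 4.2. Room for the blocks

Both the size of the noise and the reading error in Lemma 1 decrease as a power of the dimension. We can therefore embed a block in $G$ even if the embedding loses a smaller power. The next lemma, proved in Appendix A, provides such embeddings in every nonnuclear space.

**Lemma 2.** *Let $G$ be a Fréchet space that is not nuclear, and let $\alpha>0$. There is a continuous seminorm $p$ with the following property. For every continuous seminorm $q$ and every subspace $G'$ of finite codimension, there are arbitrarily large $d$ and linear maps $a:\mathbb R^d\to G'$ such that*

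$$
p(ax)\ge|x|\ \text{ for all }x,\qquad \mathbf E[q(aU)]\le d^{\alpha},
$$

*where $U$ is uniform on the unit sphere of $\mathbb R^d$.*

## 5. Discussion and Future Work

### 5.1. Domination

Besides local compactness, our counterexamples lack the relatively invariant dominating measure assumed by PLHG. This is unavoidable, because an infinite-dimensional separable Fréchet space carries no nonzero $\sigma$-finite Borel measure that is quasi-invariant under all translations (see Feldman, 1966). The lack of such a measure does not by itself cause a loss. It is also lacking on $C^\infty[0,1]$, where Theorem 2 applies.

### 5.2. Finite divergence

Assumption 1 cannot be deleted from Theorem 2, even for $G=\mathbb R$. Let $D$ have a positive mass function $\pi$ on $\mathbb Z$ with infinite entropy. Let $H=0$ under $\mathbf P$ and $H=D$ under $\mathbf Q$, so that $I_1=0$. The statistic

$$
T=\frac12+\frac{\pi(\lfloor H\rfloor-D)}{2\,\pi(D)}
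$$

has mean one under every $\mathbf P_g$. Under $\mathbf Q_g$ it equals $\frac12+\pi(\lfloor g\rfloor)/(2\pi(D))$, whose logarithm has infinite mean. Hence $W_1=\infty$.

### 5.3. Other groups

Theorem 1 covers all commutative Polish groups, but we have shown it to be sharp only for nonnuclear Fréchet spaces. We do not know exactly which commutative Polish groups never produce a loss. The nuclear groups of Banaszczyk (1991) are a natural class to examine. The proof of Theorem 1 uses commutativity, and we leave open the best analogue of (2) for other groups.

## 6. Proofs

### 6.1. Proofs of Theorems 1 and 2

Both proofs replace $\mathbf Q^n$ by a distribution that is closer to $\mathbf P^n$ and is indistinguishable from $\mathbf Q^n$ after mixing.

**Lemma 3.** *Suppose that Assumption 1 holds, that $\mathbf R\ll\mathbf P^n$ is a probability distribution, and that $\|\mathbf\Pi_k\mathbf Q^n-\mathbf\Pi_k\mathbf R\|\to0$ for some priors $\mathbf\Pi_k$. Then $K_n\le\mathrm{KL}(\mathbf R,\mathbf P^n)$.*

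*Proof.* Fix $B>1$ and $\eta>0$. Write $t\ln t=\psi(t)+\varphi(t)$, where $\psi(t)=t\ln\min(t,B)$ and $\varphi(t)=t\ln^+(t/B)$. The function $\varphi$ is convex and nonnegative. The function $\psi$ is uniformly continuous on $[0,\infty)$, so there is a constant $C$ such that

$$
\psi(t)\le\psi(t')+\eta+C|t-t'|\le t'\ln t'+\eta+C|t-t'|\qquad(t,t'\ge0).
$$

Substitute for $t$ and $t'$ the densities of $\mathbf\Pi_k\mathbf Q^n$ and $\mathbf\Pi_k\mathbf R$ with respect to $\mathbf\Pi_k\mathbf P^n$, and integrate. The data processing inequality, applied to the convex functions $t\ln t$ and $\varphi$, gives

$$
\mathrm{KL}(\mathbf\Pi_k\mathbf Q^n,\mathbf\Pi_k\mathbf P^n)\le\mathrm{KL}(\mathbf R,\mathbf P^n)+\eta+C\|\mathbf\Pi_k\mathbf Q^n-\mathbf\Pi_k\mathbf R\|+\int\varphi\Big(\frac{\mathrm d\mathbf Q^n}{\mathrm d\mathbf P^n}\Big)\mathrm d\mathbf P^n .
$$

Let $k\to\infty$, then $\eta\to0$, then $B\to\infty$. The last integral tends to zero by Assumption 1 and dominated convergence. ∎

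*Proof of Theorem 1.* Let $\tilde{\mathbf R}$ have density $T^{M_{n+1}}$ with respect to $\mathbf P^{n+1}$, and let $\mathbf R$ be its marginal on the first $n$ observations. The statistic $M_{n+1}$ has the same law under $\tilde{\mathbf R}$ as under $\mathbf Q^{n+1}$, and $\mathrm{KL}(\tilde{\mathbf R},\mathbf P^{n+1})=I_{n+1}$.

**The divergence of $\mathbf R$.** The density $T^{M_{n+1}}$ is the conditional expectation of $\mathrm d\mathbf Q^{n+1}/\mathrm d\mathbf P^{n+1}$ given $M_{n+1}$. The $\sigma$-algebra generated by $M_{n+1}$ is preserved by permutations of the observations, so $\tilde{\mathbf R}$ is exchangeable.

By the chain rule, $I_{n+1}=\lambda_1+\dots+\lambda_{n+1}$. Here $\lambda_i$ is the expected divergence from $\mathbf P$ of the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$, under $\tilde{\mathbf R}$. By exchangeability, $\lambda_i$ is also the corresponding quantity for $X_{i+1}$ given $X_2,\dots,X_i$. Convexity then gives $\lambda_i\le\lambda_{i+1}$. We obtain Han's inequality

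$$
\mathrm{KL}(\mathbf R,\mathbf P^n)=\lambda_1+\dots+\lambda_n\le\frac n{n+1}I_{n+1}. \tag{5}
$$

**The priors.** Consider further observations $X_l'=(H_l',D_l')$, $1\le l\le k$. Let $\mathbf\Pi_k$ be the law of $-(H_1'+\dots+H_k')$ when they are i.i.d. with law $\mathbf P$. Let $Y$ be the sample $X^n$ translated by $-(H_1'+\dots+H_k')$.

For a probability density $\xi$ with respect to $\mathbf P^{n+1}$, let $\mathbf A_k(\xi)$ be the law of $Y$ when $(X^n,X_1',\dots,X_k')$ has density $\xi(X^n,X_1')$ with respect to $\mathbf P^{n+k}$. We use two properties of this law.

First, $Y$ is a function of the maximal invariant of $(X^n,X_1')$ and of $X_2',\dots,X_k'$. Hence $\mathbf A_k(\xi)$ depends on $\xi$ only through the law of $M_{n+1}$. In particular,

$$
\mathbf A_k(\mathrm d\mathbf Q^{n+1}/\mathrm d\mathbf P^{n+1})=\mathbf A_k(T^{M_{n+1}}). \tag{6}
$$

Second, $Y$ is symmetric in $X_1',\dots,X_k'$, because $G$ is commutative. So $\mathbf A_k(\xi)$ is also the law of $Y$ under the density $k^{-1}\sum_l\xi(X^n,X_l')$. Put $\bar\xi(x^n)=\int\xi(x^n,x')\,\mathrm d\mathbf P(x')$. Under the density $\bar\xi(X^n)$, the law of $Y$ is $\mathbf\Pi_k(\bar\xi\,\mathbf P^n)$. Thus

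$$
\|\mathbf A_k(\xi)-\mathbf\Pi_k(\bar\xi\,\mathbf P^n)\|\le\mathbf E^{\mathbf P}\Big|\frac1k\sum_{l\le k}\xi(X^n,X_l')-\bar\xi(X^n)\Big|\to0 .
$$

The convergence follows from the $L^1$ law of large numbers given $X^n$, and dominated convergence with bound $2\bar\xi(X^n)$.

For the two densities in (6), $\bar\xi\,\mathbf P^n$ equals $\mathbf Q^n$ and $\mathbf R$, respectively. Hence $\|\mathbf\Pi_k\mathbf Q^n-\mathbf\Pi_k\mathbf R\|\to0$. Lemma 3, (5) and (3) now give the first claim. Finally, $\Delta_n/n\le I_{n+1}/(n+1)-I_n/n$ and $0\le I_n/n\le\mathrm{KL}(\mathbf Q,\mathbf P)$. Summing over $n$ gives the second claim. ∎

*Proof of Theorem 2.* We first construct the priors in (4). Take seminorms $p_i$ as in (N1) and a compact set $C\subseteq G$. Choose weights $w_i>0$ with $\sum_iw_i\sup_Cp_i^2\le1$, and let

$$
V=\Big\{v\in G:\ \|v\|_V^2:=\sum_iw_i\,p_i(v)^2<\infty\Big\}.
$$

This inner product space is complete, by the completeness of $G$ and Fatou's lemma. It is separable, being isometric to a subspace of $\bigoplus_iG_i$. The map $V\to G_i$ is Hilbert-Schmidt, since it factors through a bounded map into $G_{i+1}$.

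For an orthonormal basis $(e_l)$ of $V$ we therefore have $\sum_lp_i(e_l)^2<\infty$ for every $i$. With independent standard normal $\gamma_l$, the series $\sum_l\gamma_le_l$ is almost surely Cauchy for every $p_i$, so it converges in $G$. Let $\mathbf\Pi$ be the law of $k\sum_l\gamma_le_l$. For $h\in C$, data processing from the coefficient sequence gives

$$
\mathrm{KL}(\mathbf\Pi+h,\mathbf\Pi)\le\frac{\|h\|_V^2}{2k^2}\le\frac1{2k^2}.
$$

By Pinsker's inequality, $\|(\mathbf\Pi+h)-\mathbf\Pi\|\le1/k$. Choosing $C$ with $\mathbf P\{H\notin C\}\le1/k$ yields priors $\mathbf\Pi_k$ that satisfy (4).

Now identify $X^n$ with $(H_1,M_n)$, so that $G$ acts on the first coordinate only. For any law $\mathbf A$ of $X^n$, convexity gives

$$
\|\mathbf\Pi_k\mathbf A-\mathbf\Pi_k\otimes\mathbf A^{M_n}\|\le\mathbf E^{\mathbf A}\|(\mathbf\Pi_k+H_1)-\mathbf\Pi_k\|. \tag{7}
$$

If $\mathbf A\ll\mathbf P^n$, the right side tends to zero by (4). Apply this to $\mathbf Q^n$ and to the law $\mathbf R$ with density $T^{M_n}$ with respect to $\mathbf P^n$. These two give $M_n$ the same law, so $\|\mathbf\Pi_k\mathbf Q^n-\mathbf\Pi_k\mathbf R\|\to0$. By Lemma 3, $K_n\le\mathrm{KL}(\mathbf R,\mathbf P^n)=I_n$, and (3) completes the proof. ∎

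### 6.2. Proof of Proposition 6

Let $q_1\le q_2\le\cdots$ be seminorms that generate the topology of $G$. Assign to each $k\ge1$ a level $j(k)$, so that every level occurs infinitely often. Let $p_j$ be the seminorm given by Lemma 2 for $\alpha=1/(8j)$.

**Embedding the blocks.** We choose inductively a block of level $j(k)$ with parameter $r_k\ge16^k$, dimension $N_k$ and laws $\mu_{k,s}$. We also choose continuous linear maps $a_k:\mathbb R^{N_k}\to G$ and $b_k:G\to\mathbb R^{N_k}$ such that, for all $x$ and $s=\pm1$,

$$
b_ka_k=\mathrm{id},\qquad b_ka_l=0\ \ (k\ne l),\qquad p_{j(k)}(a_kx)\ge|x|,\qquad\mathbf E^{\mu_{k,s}}[q_k(a_k\varepsilon)]\le2^{-k}. \tag{8}
$$

Suppose that this has been done below $k$, and write $j=j(k)$. Apply Lemma 2 with $q=q_k$ and $G'=\bigcap_{l<k}\ker b_l$ to obtain $a:\mathbb R^d\to G'$ with $d$ large. Let $r$ be the largest power of two with $2r^j\le d$. The block with parameters $j$ and $r$ has $N\le d<2(2r)^j$, so $d^{1/(8j)}\le2r^{1/8}$.

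For a uniformly random linear isometry $O:\mathbb R^N\to\mathbb R^d$, Part 1 of Lemma 1 gives

$$
\mathbf E_O\,\mathbf E^{\mu_0}[q_k(aO\varepsilon)]=\mathbf E[q_k(aU)]\;\mathbf E^{\mu_0}|\varepsilon|\le2j\sigma_fr^{-1/8}.
$$

Fix an $O$ for which the inner expectation obeys this bound, and put $a_k=aO$ and $r_k=r$. Since $\mu_s\le2\mu_0$, the last condition in (8) and the condition $r_k\ge16^k$ hold once $d$ is large enough.

The map $a_k$ is injective. Its range lies in $G'$, which meets the span of the earlier ranges only at zero. The Hahn-Banach theorem therefore provides a continuous linear $b_k$ with $b_ka_k=\mathrm{id}$ and $b_ka_l=0$ for $l<k$. This completes the induction.

**The kernel.** Given a sign sequence $s$, draw independent pairs $(L_k,\varepsilon_k)\sim\mu_{k,s_{j(k)}}$. Let $\kappa_s$ be the law of

$$
H=\sum_ka_k\varepsilon_k,\qquad D=(L_k)_{k\ge1}.
$$

Thus $\mathcal D$ is a countable product of finite sets. By (8), every continuous seminorm $p$ satisfies

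$$
C_p:=\sum_k\max_{s=\pm1}\mathbf E^{\mu_{k,s}}[p(a_k\varepsilon)]<\infty .
$$

The series defining $H$ therefore converges almost surely. The product law of the blocks depends measurably on $s$, so $\kappa$ is a Markov kernel.

**Proof of (b).** Write $(L_{ik},\varepsilon_{ik})$ for block $k$ of observation $i$, so that $H_i=g+\sum_ka_k\varepsilon_{ik}$. The statistic $M_n$ is a measurable function of the vectors

$$
(L_{1k},\dots,L_{nk},\ \varepsilon_{2k}-\varepsilon_{1k},\dots,\varepsilon_{nk}-\varepsilon_{1k}),\qquad k\ge1.
$$

These vectors are independent. The reversal affects only blocks with $j(k)\ge n$, and it preserves the law of each of their vectors by Part 2 of Lemma 1.

**Proof of (a).** The maps $b_k$ recover differences within a block, but we have no control over the size of $b_kg$. We therefore add a nonlinear map. Fix $j$, put $p=p_j$, and let $k$ have level $j$. For $v\in G$ and $x\in\mathbb R^{N_k}$, define

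$$
w_v(x)=\Big(1+\inf_yp(v-a_ky)-p(v-a_kx)\Big)^+,\qquad \rho_k(v)=\frac{\int x\,w_v(x)\,\mathrm dx}{\int w_v(x)\,\mathrm dx}.
$$

The weight is jointly continuous in $(v,x)$, and no $w_v$ is identically zero. If $w_v(x)>0$, then $|x|\le p(a_kx)\le2p(v)+1$. Hence $\rho_k$ is well defined and continuous, and

$$
|\rho_k(v)|\le2p(v)+1,\qquad\rho_k(v+a_kx)=\rho_k(v)+x .
$$

From the data we can now compute, for $i\le j$,

$$
\rho_k(H_1)+b_k(H_i-H_1)=u_k+\varepsilon_{ik},\qquad\text{where}\quad u_k=\rho_k\Big(g+\sum_{l\ne k}a_l\varepsilon_{1l}\Big).
$$

The vector $u_k$ is independent of the $k$th blocks of all observations, and $\mathbf E|u_k|\le2p(g)+2C_p+1$. Apply Part 3 of Lemma 1 conditionally on $u_k$. It yields a statistic $Z_k$ of $X_1,\dots,X_j$, defined without reference to $g$ or the signs, such that

$$
\mathbf E|Z_k-z_k(\varepsilon_{1k})|\le2^{1-k}\,(2p(g)+2C_p+1).
$$

Here $z_k$ is the function $z$ of block $k$. These bounds are summable, so $Z_k-z_k(\varepsilon_{1k})\to0$ almost surely along the blocks of level $j$.

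Along those blocks, the variables $z_k(\varepsilon_{1k})$ are independent, are bounded by one and have mean $s_{1j}/2$. By the strong law, the running averages of the $Z_k$ converge almost surely to $s_{1j}/2$. Let $\chi_j=1$ if the upper limit of these averages is positive, and $\chi_j=-1$ otherwise. ∎

### 6.3. Proofs of Theorem 3 and Corollary 5

*Proof of Theorem 3.* Choose $\beta_j\ge0$ with $\beta_j\tanh(\beta_j/2)=\delta_j/j$. Since these numbers are summable, $\sum_j\beta_j^2<\infty$. To generate an observation, draw independent signs $S_1,S_2,\dots$ and then $X\sim\kappa_S$. Under $\mathbf P$ and $\mathbf Q$, the probabilities that $S_j=s$ are, respectively,

$$
\frac{e^{-\beta_js/2}}{2\cosh(\beta_j/2)}\qquad\text{and}\qquad\frac{e^{\beta_js/2}}{2\cosh(\beta_j/2)}.
$$

The likelihood ratio of $S_j$ is $e^{\beta_jS_j}$, and its divergence is $\delta_j/j$. Write $S_{ij}$ for the $j$th sign of observation $i$.

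**The untranslated model.** By Kakutani's theorem, the two laws of $S$ are equivalent, with log-likelihood ratio $\sum_j\beta_jS_j$. Under $\mathbf Q$ this sum has mean $c$, and it is sub-Gaussian by Hoeffding's lemma.

When $g=0$, each $S_j$ is almost surely a function of $X$. To see this, apply $\chi_j$ to $X$ and $j-1$ independent auxiliary observations from $\mathbf P$. By Fubini's theorem, the auxiliary observations can be fixed at values for which the answer is almost surely correct under both $\mathbf P$ and $\mathbf Q$. Hence $\ln(\mathrm d\mathbf Q/\mathrm d\mathbf P)=\sum_j\beta_jS_j$.

**The maximal invariant.** Let $j<n$ and $i\le n$. Choose $j$ distinct indices in $\{1,\dots,n\}$, the first being $i$, and a further index $i'\le n$. Translate the $j$ chosen observations by $-H_{i'}$ and apply $\chi_j$. The result is a function of $M_n$. Conditionally on $X_{i'}$ and the signs, Proposition 6(a) applies with translation $g-H_{i'}$, so the result equals $S_{ij}$ almost surely.

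Thus $M_n$ determines the array $S^{<}=(S_{ij})_{i\le n,\,j<n}$. The remaining signs are independent of $S^<$, and reversing all of them turns their null law into their alternative law. By Proposition 6(b), the conditional law of $M_n$ given $S^<$ is therefore the same under both hypotheses. It follows that

$$
T^{M_n}=\exp\Big(\sum_{i\le n}\sum_{j<n}\beta_jS_{ij}\Big),\qquad I_n=n\sum_{j<n}\frac{\delta_j}j .
$$

This completes Part 1 and proves the first formula of Part 2.

**The GROW e-statistic.** By Proposition 6(a), some Borel function $\hat S_{ij}$ of the first $\max(i,j)$ observations equals $S_{ij}$ almost surely, under both hypotheses and for every $g$. Define

$$
T_n^*=\exp\Big(\sum_{i\le n}\sum_{j\le n}\beta_j\hat S_{ij}\Big).
$$

Under every $\mathbf P_g$, the factors $e^{\beta_j\hat S_{ij}}$ are independent with mean one. So $(T_n^*)$ is a martingale with mean one in the filtration $\sigma(\hat S_{ij}:i,j\le n)$, and each $T_n^*$ is an e-statistic. Its growth under every $\mathbf Q_g$ is $n\sum_{j\le n}\delta_j/j$. On the other hand, Theorem 1 gives

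$$
W_n\le K_n\le\frac n{n+1}I_{n+1}=n\sum_{j\le n}\frac{\delta_j}j .
$$

Hence $T_n^*$ is GROW, and Parts 2 and 3 follow. ∎

*Proof of Corollary 5.* Let $G$ be nuclear. Construct $\mathbf\Pi_k$ as in the proof of Theorem 2, with $(\mathbf P+\mathbf Q)/2$ in place of $\mathbf P$ in (4). Given a test $\phi(H_1,M_n)$, put $\phi_k(m)=\int\phi(h,m)\,\mathrm d\mathbf\Pi_k(h)$. By (7), the size of $\phi_k$ is at most that of $\phi$ plus $o(1)$. Likewise, its power is at least the worst-case power of $\phi$ minus $o(1)$. A weak limit point of $(\phi_k)$ in $L^2(\mathbf P^{M_n}+\mathbf Q^{M_n})$ is the required test.

If $G$ is not nuclear, let $\mathbf P=\kappa_s$ with all signs equal to $-1$. Let $\mathbf Q=\kappa_{s'}$, where $s'$ differs from $s$ only in its $n$th sign. Proposition 6(b) gives $\mathbf P^{M_n}=\mathbf Q^{M_n}$. By Proposition 6(a), the test that rejects when $\chi_n(X^n)=1$ errs with probability zero for every $g$. ∎

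## Appendix A. Proof of Lemma 2

Write $\nu_F$ for the uniform distribution on the unit sphere of a Euclidean space $F$. We use two facts from convex geometry (Pisier, 1989, Chapters 1–3).

The first is the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier. For every norm $q$ on a space $E$ of dimension $N\ge2$, there is an inner product on $E$ such that

$$
\int q\,\mathrm d\nu_E=1,\qquad \int q^\circ\,\mathrm d\nu_E\le C_0\ln N.
$$

Here $q^\circ$ is the dual norm and $C_0$ is an absolute constant. The second is Urysohn's inequality,

$$
\Big(\frac{\operatorname{vol}\{q\le1\}}{\operatorname{vol}\{|\cdot|\le1\}}\Big)^{1/N}\le\int q^\circ\,\mathrm d\nu_E.
$$

Put $\eta=\min(\alpha/4,1/2)$. For seminorms $p\le q$ and an $N$-dimensional subspace $E\subseteq G$ on which $p$ is a norm, define

$$
v(E;p,q)=\Big(\frac{\operatorname{vol}\{x\in E:p(x)\le1\}}{\operatorname{vol}\{x\in E:q(x)\le1\}}\Big)^{1/N}.
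$$

**Step 1: subspaces with a small volume ratio.** We claim that some continuous seminorm $p$ has the following property. For every continuous $q\ge p$, there are subspaces $E$ of arbitrarily large dimension $N$ on which $p$ is a norm and $v(E;p,q)\le N^\eta$.

Suppose not. Then each $p$ admits a $p'\ge p$ such that $v(E;p,p')>N^\eta$ whenever $N$ is large and $p$ is a norm on $E$. Since $v(E;p,p'')=v(E;p,p')\,v(E;p',p'')$, we may iterate. For each $p$ and each $s>0$ we obtain a $q\ge p$ such that

$$
v(E;p,q)>N^{s+1}\quad\text{whenever $N$ is large and $p$ is a norm on $E$.} \tag{9}
$$

Let $0<\delta<\operatorname{diam}_N(q,p)$. We can successively choose $x_1,\dots,x_N$ with $q(x_i)\le1$, each at $p$-distance more than $\delta$ from the span of its predecessors. The Hahn-Banach theorem gives linear functionals $f_i$ with $|f_i|\le p$, $f_i(x_l)=0$ for $l<i$, and $f_i(x_i)>\delta$. The matrix $(f_i(x_l))$ is triangular, with determinant greater than $\delta^N$. In particular, $p$ is a norm on the $N$-dimensional span $E$ of the $x_i$.

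Compute volumes in the basis $(x_i)$. The unit ball of $q$ contains the convex hull of the $\pm x_i$, which has volume $2^N/N!$. The unit ball of $p$ lies in $\{\max_i|f_i|\le1\}$, which has volume at most $(2/\delta)^N$. So $v(E;p,q)\le N/\delta$.

By (9), $\operatorname{diam}_N(q,p)\le N^{-s}$ for all large $N$. This is (N2), and it contradicts the assumption that $G$ is not nuclear. The claim follows, and we fix such a $p$.

**Step 2: a section on which $p$ is bounded below.** Let $q$ and $G'$ be given. We may assume that $q\ge p$. Take $E$ from Step 1 with $N$ large, and give it the inner product of the $MM^*$ estimate for $q$. Polar coordinates and Urysohn's inequality give

$$
\int p^{-N}\,\mathrm d\nu_E=\frac{\operatorname{vol}\{p\le1\}}{\operatorname{vol}\{|\cdot|\le1\}}\le R^N,\qquad R:=C_0N^\eta\ln N .
$$

We also have $p\le q\le\Lambda|\cdot|$ on $E$, with $\Lambda=2\sqrt N$. Indeed, if $b$ is the maximum of $q$ on the sphere, then $q\ge b|\langle\cdot,e\rangle|$ for some unit vector $e$. Integrating over the sphere gives $1\ge b\sqrt{2/(\pi N)}$.

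Let $k=\lfloor\eta N\rfloor$. By Markov's inequality for a uniformly random subspace, some $k$-dimensional $F\subseteq E$ satisfies both

$$
\int p^{-N}\,\mathrm d\nu_F\le3R^N\qquad\text{and}\qquad\int q\,\mathrm d\nu_F\le3 .
$$

Let $t\in(0,\Lambda]$ be the minimum of $p$ on the sphere of $F$. On the cap of Euclidean radius $t/\Lambda$ around a minimizer, $p\le2t$. At most $(3\Lambda/t)^k$ caps of this radius are needed to cover the sphere, so each has measure at least $(t/(3\Lambda))^k$. Hence

$$
\Big(\frac t{3\Lambda}\Big)^k(2t)^{-N}\le3R^N,\qquad\text{that is,}\qquad t^{-(N-k)}\le3(2R)^N(3\Lambda)^k.
$$

The right side of the last inequality exceeds one, and $N-k\ge N/2$. It follows that

$$
\frac1t\le3^{2/N}(2R)^2(3\Lambda)^{2\eta}=O(N^{3\eta}\ln^2N).
$$

**Step 3: passing to $G'$.** Let $F'=F\cap G'$ and $d=\dim F'$. For large $N$ we have $d\ge k/2$. Let $\gamma_F$ and $\gamma_{F'}$ be standard Gaussian vectors in $F$ and $F'$. Jensen's inequality gives $\mathbf E[q(\gamma_{F'})]\le\mathbf E[q(\gamma_F)]\le3\sqrt k$, while $\mathbf E|\gamma_{F'}|\ge\sqrt{2d/\pi}$. Therefore

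$$
\int q\,\mathrm d\nu_{F'}=\frac{\mathbf E[q(\gamma_{F'})]}{\mathbf E|\gamma_{F'}|}\le3\sqrt\pi<6 .
$$

Let $a$ be $1/t$ times a linear isometry from $\mathbb R^d$ onto $F'$. Then $p(ax)\ge|x|$ for all $x$, and $\mathbf E[q(aU)]\le6/t=O(N^{3\eta}\ln^2N)$. Since $d\ge\eta N/4$ and $3\eta<\alpha$, this is at most $d^\alpha$ when $N$ is large. ∎
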